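# Best Linear Quantile Prediction with Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the outcome is reported as an interval, the coefficients of a linear quantile regression are only known to lie in the set of values generated by all selections of that interval. This paper develops the geometry, the limit theory and the computational complexity of this set. The set need not be convex, but its boundary is traced by ordinary quantile regressions, and under density and rank conditions its sample analog obeys a root-$n$ limit law in Hausdorff distance. Our main result is a confidence bound for any one coefficient. It relaxes a continuum of moment inequalities by the usual normal critical value and has no tuning parameter. It is valid however the intervals were formed, provided the latent data satisfy textbook conditions. When the sharp bound is attained at a single regular point, no valid procedure is asymptotically more accurate. The sharp bounds can be computed in polynomial time for a fixed number of regressors, and are NP-hard to compute in general.

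**Keywords:** Partial Identification, Random Sets, Quantile Regression, Semiparametric Efficiency.

**JEL Codes:** C14, C21.

## 1 Introduction

Surveys record incomes and house values in brackets, top-code the largest ones, and leave others missing. A researcher who would have run a regression on exact data then needs to know which values its coefficients could take, and how to account for sampling error. For least squares this problem is solved. The identification set is convex with an explicit support function (Stoye, 2007; Beresteanu and Molinari, 2008), its sample analog has a root-$n$ limit law (Beresteanu and Molinari, 2008), and that estimator is efficient (Kaido and Santos, 2014).

Beresteanu and Sasaki (2021, Appendix B) introduce the corresponding set for quantile regression, the set of best linear predictors under the check loss. It contains the identification set of the correctly specified model, and it remains meaningful under misspecification (Angrist, Chernozhukov and Fernández-Val, 2006). They propose an algorithm for its sample analog. They also prove connectedness when the covariates are discrete, the intervals are disjoint categories, and the selections are smooth. They give no sampling theory for this set. The least squares theory does not carry over, because it rests on the coefficients being linear in the outcome. This paper supplies the missing theory.

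Section 2 shows that the set consists of the fixed points of one quantile regression, and describes its topology, its boundary, and exactly when it is bounded. Section 3 contains the main results: a confidence bound for a coefficient (Theorem 3.1), its optimality (Theorem 3.2), its validity for arbitrary intervals (Theorem 3.3), and the limit law of the whole set estimator (Theorem 3.4). The set may have corners or an empty interior, and it may shrink to a point. Section 4 determines the cost of computation.

**Literature:** Chandrasekhar, Chernozhukov, Molinari and Schrimpf (2012) and Kline and Santos (2013) treat misspecified quantile models with incomplete outcomes. They first bound the conditional quantile function and then approximate it by least squares. This gives a convex set, but under misspecification its target differs from the coefficient of Koenker and Bassett (1978), even with exact data. We keep that coefficient as the target and estimate no conditional function.

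Our inequalities are an instance of the support function characterization of Beresteanu, Molchanov and Molinari (2011). Andrews and Shi (2017) and Fankhauser and Peled (2026) build confidence regions for the full parameter vector from such inequalities. Projecting a joint region is typically conservative. Kaido, Molinari and Stoye (2019) correct for this by bootstrap calibration when there are finitely many inequalities. The closest antecedent of our confidence bound is Procedure 3 of Chen, Christensen and Tamer (2018), which uses a $\chi^2_1$ cutoff when the limit of a profiled statistic is dominated by that law. We justify a scalar cutoff for a continuum of nonsmooth inequalities and prove that it attains the power envelope.

Several ideas are borrowed. The fixed point property resembles the self-consistency of Efron (1967). Contractibility has a precedent in the theory of efficient sets (Peleg, 1972). A maximum of Gaussian variables is the familiar limit of an estimated optimal value (Shapiro, 1991). Lemma A.2(a) is a version of an argument of Browder (1968), and its use with one-sided monotonicity parallels Beyn and Rieger (2011).

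**Notations and definitions:** Fix $\tau\in(0,1)$. Let $\tau_0=\min\{\tau,1-\tau\}$ and $\rho(t)=t(\tau-1[t<0])$. Write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The unit sphere of $\mathbb R^p$ is $S$, the standard normal distribution function is $\Phi$, and $Sel(Y)$ is the set of measurable selections of a random set $Y$. A function is *sublinear* if it is convex and positively homogeneous. A function on a convex cone is *linear* if it is additive and positively homogeneous, in which case it extends linearly to the span of the cone. We abbreviate upper semicontinuous to u.s.c. The directed Hausdorff distance is $d_H(A,B)=\sup_{a\in A}\inf_{b\in B}|a-b|$, and $H(A,B)=\max\{d_H(A,B),d_H(B,A)\}$.

## 2 The Set of Best Linear Predictors

**Assumption 2.1 (Data).** The outcome $y^*$ is unobserved. We observe $x\in\mathbb R^p$ and an interval $Y=\{t\in\mathbb R:y^l\le t\le y^u\}$ that contains $y^*$, where $y^l=-\infty$ and $y^u=\infty$ are allowed. Also, $E|x|^2<\infty$ and $E[xx']$ is nonsingular.

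Let $P$ be the law of $(x,y^l,y^u)$. For a random variable $y$ with values in $[-\infty,\infty]$, define
$$R(\theta;y)=E\int_0^{x'\theta}(1[y\le t]-\tau)\,dt,\qquad Q(y)=\arg\min_{\theta\in\mathbb R^p}R(\theta;y).$$
For real $y$ we have $R(\theta;y)=E[\rho(y-x'\theta)-\rho(y)]$. This function is convex, and $R(t\theta;y)/t\to E\rho(-x'\theta)>0$ as $t\to\infty$ when $\theta\neq0$. Hence $Q(y)$ is non-empty, compact and convex. Our object is the sharp identification set
$$\Theta^*=\Theta^*(P)=\bigcup_{y\in Sel(Y)}Q(y).$$

The derivative of $R(\cdot\,;y)$ at $\theta$ in the direction $-v$ is the expectation of
$$\psi(y;\theta,v)=(v'x)_+(\tau-1[y<x'\theta])+(v'x)_-(1[y\le x'\theta]-\tau).$$
Therefore
$$\theta\in Q(y)\iff E\psi(y;\theta,v)\ge0\ \text{ for all }v.\tag{2.1}$$
The observable counterparts are
$$g(\theta,v)=(v'x)_+(\tau-1[y^u<x'\theta])+(v'x)_-(1[y^l\le x'\theta]-\tau),\qquad h(\theta,v)=Eg(\theta,v).$$
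Equivalently, $g(\theta,v)=\max\{\xi v'x:\xi\in I(\theta)\}$. Here the set of *scores* $I(\theta)$ is $\{\tau\}$ if $x'\theta<y^l$, $\{\tau-1\}$ if $x'\theta>y^u$, and $[\tau-1,\tau]$ otherwise.

Both $g$ and $|g|$ are sublinear in $v$, and
$$\tau_0|v'x|\le|g(\theta,v)|\le|v'x|.\tag{2.2}$$
As a function of $(x,y^l,y^u,\theta,v)$, $g$ is u.s.c., and it is continuous where $x'\theta\notin\{y^l,y^u\}$. By Fatou's lemma $h$ is u.s.c. Setting $y^l=y^u=y$ gives the same properties for $\psi$.

Let $y_\theta$ be the point of $Y$ nearest to $x'\theta$.

**Theorem 2.1 (Sharp Characterization).** *Suppose that Assumption 2.1 holds. The following are equivalent:*

*(i) $\theta\in\Theta^*$;*

*(ii) $h(\theta,v)\ge0$ for all $v\in S$;*

*(iii) $\theta\in Q(y_\theta)$.*

*The set $\Theta^*$ is non-empty and closed. It contains $Q(y)$ for every extended-valued $y$ with $y^l\le y\le y^u$.*

**Proof.** If $y^l\le y\le y^u$, then $1[y<x'\theta]\ge1[y^u<x'\theta]$ and $1[y\le x'\theta]\le1[y^l\le x'\theta]$. Hence $\psi(y;\theta,v)\le g(\theta,v)$, and by (2.1) every $\theta\in Q(y)$ satisfies (ii). Both inequalities are equalities for $y=y_\theta$, so (ii) implies (iii). Since $y_\theta$ is a selection, (iii) implies (i), and $\Theta^*\supset Q(y_0)\ne\emptyset$. The set is closed because $h$ is u.s.c. ∎

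A sample of four observations shows how the set differs from its least squares counterpart. Let $\tau=1/2$ and $\theta=(\alpha,\beta)$. Take $x_i=(1,t_i)$ with $t_i=-1,0,1,4$, and intervals $\{0\},\{1\},\{0\},[-3,5]$.

Condition (ii) says that some scores satisfy $\sum_i\xi_ix_i=0$. This means $\xi_4=(\xi_1-\xi_3)/4$ and $5\xi_1+4\xi_2+3\xi_3=0$. The first equation forces $\alpha+4\beta\in[-3,5]$, and the second makes $\alpha$ the median of $\beta,1,-\beta$. Thus
$$\Theta^*=\{(|\beta|,\beta):|\beta|\le1\}.$$
The set is V-shaped. The regressions on the lower and on the upper endpoints both give the intercept $1$, although the identified interval for the intercept is $[0,1]$.

The set nevertheless has a simple structure. Let $y_{\theta,v}$ equal $y^u$ if $v'x>0$, $y^l$ if $v'x<0$, and $y_\theta$ if $v'x=0$. Define
$$h_\infty(v)=E\big[(v'x)_+(\tau-1[y^u<\infty])+(v'x)_-(1[y^l=-\infty]-\tau)\big].$$

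**Theorem 2.2 (Geometry).** *Suppose that Assumption 2.1 holds.*

*(i) $\Theta^*$ is connected. If every $Q(y_\theta)$ is a singleton, then $\theta\mapsto Q(y_\theta)$ is a continuous retraction of $\mathbb R^p$ onto $\Theta^*$, so $\Theta^*$ is contractible. It is also contractible if it is bounded and $P$ has finite support.*

*(ii) Every boundary point $\theta$ of $\Theta^*$ belongs to $Q(y_{\theta,v})$ for some $v\in S$.*

*(iii) $\Theta^*$ is bounded if and only if $h_\infty(v)<0$ for all $v\in S$.*

**Proof.** We start with two observations.

First, $|R(b;y)-R(b;\tilde y)|\le E\min\{|y-\tilde y|,|x'b|\}$. So if selections $y_k$ converge a.s. to a selection $y$, their risks converge pointwise. By convexity, any sequence $b_k\in Q(y_k)$ is then bounded and accumulates only in $Q(y)$. For the same reason
$$T_\varepsilon\theta=\arg\min_b\big\{R(b;y_\theta)+\varepsilon|b-\theta|^2/2\big\}$$
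is continuous in $\theta$ for each $\varepsilon>0$. By Theorem 2.1 its fixed points are exactly the points of $\Theta^*$. Its first-order condition gives
$$E\psi(y_\theta;T_\varepsilon\theta,w)\ge-\varepsilon|T_\varepsilon\theta-\theta|\quad\text{for all }w\in S.\tag{2.3}$$

Second, suppose that $b_k\to b$, that $(\theta_k-b_k)/|\theta_k-b_k|\to v$, and that $\liminf_k E\psi(y_{\theta_k};b_k,w)\ge0$ for all $w$. Then
$$b\in Q(y_{b,v}).\tag{2.4}$$
To see this, note that where $v'x>0$ we eventually have $x'\theta_k>x'b_k$, so $\psi(y_{\theta_k};b_k,w)=\psi(y^u;b_k,w)$. Where $v'x<0$ the same holds with $y^l$. Where $v'x=0$, use the bound $\psi(y_{\theta_k};b_k,w)\le g(b_k,w)$. In all three cases the upper limit is at most $\psi(y_{b,v};b,w)$. Fatou's lemma and (2.1) give (2.4).

(i) For selections $y$ and $\tilde y$, the correspondence $\lambda\mapsto Q((1-\lambda)y+\lambda\tilde y)$ on $[0,1]$ is upper hemicontinuous with non-empty connected values. Its image is therefore connected, and so is $\Theta^*$. In the singleton case, $\theta\mapsto Q(y_\theta)$ is continuous, takes values in $\Theta^*$, and fixes $\Theta^*$.

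Now let $\Theta^*$ be bounded and let $P$ have finite support. Then $\Theta^*$ is a closed union of faces of a finite hyperplane arrangement. It is thus a compact polyhedron, and hence a retract of an open neighborhood $O$. Take a closed ball $B\supset\Theta^*$. For $\theta\in B$, comparison with a point of $Q(y_\theta)\subset B$ gives $|T_\varepsilon\theta-\theta|\le\operatorname{diam}B$. By (2.3), $h(T_\varepsilon\theta,w)\ge-\varepsilon\operatorname{diam}B$ for all $w\in S$. Since $h$ is u.s.c., $T_\varepsilon(B)\subset O$ for small $\varepsilon$. So $\Theta^*$ is a retract of $B$.

(ii) Take $\theta_k\notin\Theta^*$ with $\theta_k\to\theta$. Then $b_k=T_1\theta_k$ differs from $\theta_k$ and converges to $\theta$. Apply (2.3) and (2.4) along a subsequence.

(iii) Suppose that $t_kv_k\in\Theta^*$ with $t_k\to\infty$ and $v_k\to v\in S$. Fatou's lemma gives $h_\infty(v)\ge\limsup_k h(t_kv_k,v_k)\ge0$.

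Conversely, suppose that $h_\infty(v)\ge0$ and that $\Theta^*$ is bounded. Take $\theta_k=kv$ and $b_k\in Q(y_{\theta_k})$. By (2.4), a limit point $b$ of $b_k$ lies in $Q(y_{b,v})$. The right derivative of $t\mapsto R(b+tv;y_{b,v})$ is
$$E\big[(v'x)_+(1[y^u\le x'(b+tv)]-\tau)+(v'x)_-(\tau-1[y^l<x'(b+tv)])\big]\le-h_\infty(v)\le0.$$
Hence $b+tv\in Q(y_{b,v})\subset\Theta^*$ for all $t\ge0$, a contradiction. ∎

By (i), the identification set of each coefficient is an interval. Part (ii) reduces the search over selections to a search over half-spaces of covariate values. Part (iii) says exactly how much top-coding and nonresponse the regression can tolerate.

## 3 Estimation and Inference

Let the observations be i.i.d. Write $\hat h$ and $\hat\sigma^2$ for the sample means of $g$ and $g^2$, and let $\sigma^2=Eg^2$. Fix $c\ne0$. The sharp upper bound on $c'\theta$ is
$$U=U(P)=\sup\{c'\theta:\theta\in\Theta^*(P)\}.$$
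Lower bounds follow by changing the sign of $c$. For $z\ge0$ define
$$\hat\Theta(z)=\big\{\theta:\sqrt n\,\hat h(\theta,v)+z\hat\sigma(\theta,v)\ge0\text{ for all }v\in S\big\},\qquad\hat U(z)=\sup_{\theta\in\hat\Theta(z)}c'\theta.$$
By Theorem 2.1, $\hat\Theta(0)$ collects every quantile regression estimate that can be obtained by filling in the intervals. Our confidence bound is $\hat U(z)$ with $z=\Phi^{-1}(1-\alpha)$. It uses $z=1.645$ at the 95% level, whatever the number of regressors.

### 3.1 Regular Points

For $\theta\in\Theta^*$, let $N(\theta)=\{v:h(\theta,v)=0\}$ be the cone of binding directions.

**Definition 3.1.** A point $\theta\in\Theta^*$ is *regular* if the following two conditions hold.

(i) For $j\in\{l,u\}$ and all $\vartheta$ in a neighborhood of $\theta$, we have $P(y^j=x'\vartheta)=0$. Moreover, there are measures $\nu^j_\vartheta$ on $\mathbb R^p$ with finite second moments such that, for each $v$, the function $\vartheta\mapsto E[(v'x)_+1[y^j\le x'\vartheta]]$ is continuously differentiable on that neighborhood with gradient $\int(v'x)_+x\,d\nu^j_\vartheta$.

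(ii) For each nonzero $v\in N(\theta)$, the following matrix is nonsingular:
$$J(\theta,v)=\int_{v'x>0}xx'\,d\nu^u_\theta+\int_{v'x<0}xx'\,d\nu^l_\theta+\int_{v'x=0}xx'\,d(\nu^l_\theta\wedge\nu^u_\theta).$$

Differentiation under the integral verifies (i) in two leading cases.

* *Continuous endpoints.* Given $x$, the endpoint $y^j$ has a uniformly bounded density $f_j(\cdot|x)$ that is continuous on $\mathbb R$, with mass at infinity allowed. Then $d\nu^j_\vartheta=f_j(x'\vartheta|x)\,dP$. The covariates may be discrete.
* *Brackets.* We have $\theta_p\neq0$, and $x_p$ has a conditional density $f(t|x_{-p},y^j)$ that is continuous in $t$, with $(1+t^2)f$ bounded. Put $t_\vartheta=(y^j-x_{-p}'\vartheta_{-p})/\vartheta_p$. Then $\nu^j_\vartheta$ is the law of $(x_{-p},t_\vartheta)$ on $\{|y^j|<\infty\}$, weighted by $f(t_\vartheta|x_{-p},y^j)/|\vartheta_p|$.

Condition (i) is preserved under finite mixtures of laws. Condition (ii) holds whenever $\int xx'\,d(\nu^l_\theta\wedge\nu^u_\theta)$ is nonsingular. With exact data it is the usual requirement that $E[f(x'\theta|x)xx']$ be nonsingular.

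Near a regular point, define
$$D(\vartheta,v)=-\nabla_\vartheta h(\vartheta,v)=\int(v'x)_+x\,d\nu^u_\vartheta-\int(v'x)_-x\,d\nu^l_\vartheta=J(\vartheta,v)v.\tag{3.1}$$

**Assumption 3.1 (Regularity).** $\Theta^*$ is bounded, and every point of $K=\arg\max_{\theta\in\Theta^*}c'\theta$ is regular.

To treat uniformity, we let the $n$th sample come from a law $P_n$ with moment function $h_n$.

**Definition 3.2.** Laws $P_n$ satisfying Assumption 2.1 form an *admissible* sequence at $K$ if $P_n\to P$ weakly, $|x|^2$ is uniformly integrable, and
$$\sqrt n\,\big[h_n(\theta_n+e_n/\sqrt n,v_n)-h_n(\theta_n,v_n)\big]\to-e'D(\theta,v)\tag{3.2}$$
whenever $(\theta_n,e_n,v_n)\to(\theta,e,v)$ with $\theta\in K$.

Three kinds of sequences are admissible.

* The constant sequence $P_n=P$, by the mean value theorem.
* The laws $P_{n,s}$ with density $1+s/\sqrt n$ relative to $P$, where $s$ is bounded with mean zero. Here $\sqrt n(h_n-h)=E[sg]$, which is continuous near $K$.
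* Any weakly convergent sequence with uniformly bounded covariates whose endpoint densities $f_j(\cdot|x)$ share a bound and a modulus of continuity. The gradients of $h_n$ are then equicontinuous, so they converge uniformly near $K$. The intervals may shrink to points along such a sequence.

### 3.2 Bounds on a Coefficient

Let $\mathbb G_n=\sqrt n(\hat h-h_n)$, and let $\mathbb G$ be the centered Gaussian process with the covariances of $g$ under $P$. By Lemma A.3, each $\theta\in K$ has a unique $v_\theta\in N(\theta)$ with $D(\theta,v_\theta)=c$. Put
$$Z(\theta)=\mathbb G(\theta,v_\theta)+z\,\sigma(\theta,v_\theta).$$

**Theorem 3.1 (Inference).** *Suppose that Assumptions 2.1 and 3.1 hold, and let $z\ge0$.*

*(i) Under $P$, $\ \sqrt n(\hat U(z)-U)\xrightarrow{D}\max_{\theta\in K}Z(\theta)$.*

*(ii) Along every admissible sequence, $\ \liminf_n P_n\big(U(P_n)\le\hat U(z)\big)\ge\Phi(z)$.*

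*(iii) If $K=\{\theta\}$ and $\sigma_*=\sigma(\theta,v_\theta)$, then along every admissible sequence*
$$\sqrt n\big(\hat U(z)-U(P_n)\big)=\mathbb G_n(\theta,v_\theta)+z\sigma_*+o_p(1)\xrightarrow{D}\mathcal N(z\sigma_*,\sigma_*^2).$$

**Proof.** Write $U_n=U(P_n)$. As explained after Lemma A.4, we may argue along a fixed realization on which (A.2) holds.

*Step 1: the population bounds converge.* Let $\theta\in K$. For all small $r>0$, we have $h(\theta-rv,v)>0$ for every $v\in S$. Otherwise there are $r_k\downarrow0$ and $v_k\to v$ with $h(\theta-r_kv_k,v_k)\le0$. Then $v\in N(\theta)$, and $h(\theta,v_k)\ge0$ gives $v'D(\theta,v)\le0$, which contradicts Lemma A.1.

For each such $r$, the same positivity holds for $h_n$ when $n$ is large. By Lemma A.2(a), $\Theta^*(P_n)$ then has a point within distance $r$ of $\theta$. Together with Lemma A.4(a), this shows that $U_n\to U$. It also shows that maximizers for $P_n$ eventually exist, are bounded, and accumulate only in $K$.

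*Step 2: a lower bound.* We claim that if $\theta_n\in\Theta^*(P_n)$ and $\theta_n\to\theta\in K$, then
$$\liminf_n\sqrt n\big(\hat U(z)-c'\theta_n\big)\ge Z(\theta).\tag{3.3}$$
Take $\zeta=0$ if $z=0$, and any $\zeta\in[0,z)$ otherwise. By Lemma A.1 there is a vector $e$ such that
$$e'D(\theta,v)=\mathbb G(\theta,v)+\zeta\,\frac{E[g(\theta,v)g(\theta,v_\theta)]}{\sigma(\theta,v_\theta)}\quad\text{for all }v\in N(\theta),$$
because the right side is linear on $N(\theta)$. Setting $v=v_\theta$ gives $c'e=\mathbb G(\theta,v_\theta)+\zeta\sigma(\theta,v_\theta)$. If $z=0$, then (3.3) follows from Lemma A.5(a).

If $z>0$, then $\theta_n+e/\sqrt n\in\hat\Theta(z)$ for large $n$. Suppose not. Along a subsequence, the defining inequality then fails at unit vectors $v_n\to v$. This forces $h(\theta,v)\le0$, so $v\in N(\theta)$. By (3.2), the inequality $h_n(\theta_n,v_n)\ge0$, and Cauchy–Schwarz,
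$$0\ge\mathbb G(\theta,v)-e'D(\theta,v)+z\sigma(\theta,v)\ge(z-\zeta)\,\sigma(\theta,v).$$
This contradicts (2.2). Letting $\zeta\uparrow z$ proves (3.3).

*Step 3: an upper bound.* We claim that
$$\limsup_n\sqrt n\big(\hat U(z)-U_n\big)\le\max_{\theta\in K}Z(\theta).\tag{3.4}$$
By Steps 1 and 2 and Lemma A.4(a), the sets $\hat\Theta(z)$ are eventually non-empty and uniformly bounded. Choose $\hat\theta_n\in\hat\Theta(z)$ with $c'\hat\theta_n\ge\hat U(z)-1/n$. The same results show that every subsequence has a further subsequence along which $\hat\theta_n\to\theta\in K$.

The sublinear functions $\sqrt n\,\hat h(\hat\theta_n,\cdot)$ and $z\hat\sigma(\hat\theta_n,\cdot)$ are support functions of compact convex sets. Their sum is nonnegative, so the sum of the two sets contains zero. Hence there is a vector $m_n$ with
$$-z\hat\sigma(\hat\theta_n,v)\le m_n'v\le\sqrt n\,\hat h(\hat\theta_n,v)\quad\text{for all }v.$$
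The left inequality bounds $m_n$, so we may assume that $m_n\to m$.

Choose $e$ with $e'D(\theta,v)=m'v-\mathbb G(\theta,v)$ on $N(\theta)$. Then
$$c'e=m'v_\theta-\mathbb G(\theta,v_\theta)\ge-Z(\theta).$$
By Lemma A.5(b), $\Theta^*(P_n)$ contains points $\hat\theta_n+(e+o(1))/\sqrt n$. Thus $U_n\ge c'\hat\theta_n-(Z(\theta)+o(1))/\sqrt n$, which proves (3.4).

*Step 4: conclusion.* For (i), combine (3.4) with (3.3) applied to each constant sequence $\theta_n=\theta\in K$. For (iii), apply (3.3) to maximizers for $P_n$ instead.

For (ii), pass to a subsequence along which the coverage probability tends to its lower limit and these nonrandom maximizers converge to some $\theta\in K$. By (3.3), that limit is at least $\Pr(Z(\theta)>0)$. Since $h(\theta,v_\theta)=0$, the variance of $\mathbb G(\theta,v_\theta)$ is $\sigma^2(\theta,v_\theta)>0$. Hence this probability equals $\Phi(z)$. ∎

No multiplicity correction is needed because a positive combination of binding inequalities is itself a member of the family. To first order, the position of a maximizer in the direction $c$ is governed by the single inequality $v_\theta$, even at a corner of $\Theta^*$.

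By a subsequence argument, (ii) gives uniform asymptotic coverage over every weakly compact class of laws that satisfy Assumptions 2.1 and 3.1 and the uniform bounds in the third example after Definition 3.2. Applying it to $c$ and $-c$ with $z=1.96$ gives a 95% confidence interval for the whole identified interval.

### 3.3 Efficiency

The set $K$ is a singleton for Lebesgue-almost every $c$, because the support function of a compact set is differentiable almost everywhere. In that case the procedure cannot be improved.

**Theorem 3.2 (Efficiency).** *Suppose that Assumptions 2.1 and 3.1 hold with $K=\{\theta\}$, and let $\varphi=g(\theta,v_\theta)$.*

*(i) For every bounded $s$ with mean zero, $\sqrt n\,(U(P_{n,s})-U)\to E[s\varphi]$. Thus $\varphi$ is the efficient influence function of $U$, and $\hat U(0)$ is a regular and efficient estimator.*

*(ii) Let $\tilde U_n$ be any statistics with $\liminf_n P_{n,s}(U(P_{n,s})\le\tilde U_n)\ge\Phi(z)$ for every such $s$. Then for every $t>0$,*
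$$\limsup_nP\big(\tilde U_n<U+t/\sqrt n\big)\le\Phi(t/\sigma_*-z)=\lim_nP\big(\hat U(z)<U+t/\sqrt n\big).$$

**Proof.** Under $P$, the log likelihood ratio of $P_{n,s}$ is $n^{-1/2}\sum_is_i-Es^2/2+o_p(1)$. Theorem 3.1(iii) gives $\sqrt n(\hat U(0)-U)=n^{-1/2}\sum_i\varphi_i+o_p(1)$. By Le Cam's third lemma, this statistic tends to $\mathcal N(E[s\varphi],\sigma_*^2)$ under $P_{n,s}$. Theorem 3.1(iii) also shows that $\sqrt n(\hat U(0)-U(P_{n,s}))$ tends to $\mathcal N(0,\sigma_*^2)$ under $P_{n,s}$. The two statistics differ by a nonrandom quantity, which proves (i).

For (ii), take $s$ with $E[s\varphi]>t$. By (i), the event $\{\tilde U_n<U+t/\sqrt n\}$ has limiting probability at most $\Phi(-z)$ under $P_{n,s}$. By the Neyman–Pearson lemma and the likelihood expansion, its limiting probability under $P$ is at most $\Phi((Es^2)^{1/2}-z)$. The infimum of $(Es^2)^{1/2}$ over such $s$ is $t/\sigma_*$. The final equality follows from Theorem 3.1(iii). ∎

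Almost surely,
$$\varphi=c'J(\theta,v_\theta)^{-1}x\,\big(\tau-1[y_{\theta,v_\theta}\le x'\theta]\big).$$
The efficiency bound is therefore the sandwich variance of an ordinary quantile regression on the extremal selection. The confidence bound attains it without estimating the densities in $J$.

### 3.4 Arbitrary Intervals

Heaping or a coarse design can violate Assumption 3.1. The next theorem does without it.

**Theorem 3.3 (Arbitrary Intervals).** *Let $z\ge0$.*

*(i) Let $(x_i,y_i^*)$ be i.i.d., with $x$ as in Assumption 2.1. Suppose that $y^*$ has a bounded conditional density $f(t|x)$ that is continuous in $t$, and that $E[f(x'\theta^*|x)xx']$ is nonsingular at some $\theta^*\in Q(y^*)$. Let $Y_i\ni y_i^*$ be any closed intervals, possibly chosen after seeing the whole sample. Then*
$$\liminf_n\Pr\big(c'\theta^*\le\hat U(z)\big)\ge\Phi(z).$$

*(ii) Suppose that the observations are i.i.d., Assumption 2.1 holds, and $x$ is bounded. For each $\delta>0$ there is a constant $C$ with the following property for all large $n$. With probability at least $1-\delta$, each $\theta\in\hat\Theta(z)$ belongs to $\Theta^*(\tilde P)$ for some law $\tilde P$ with $|d\tilde P/dP-1|\le C/\sqrt n$.*

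**Proof.** (i) The exact data $Y_i=\{y_i^*\}$ have identification set $\{\theta^*\}$, and $\theta^*$ is regular. Theorem 3.1(ii) therefore applies to them. It remains to show that, with probability tending to one, widening the intervals can only enlarge $\hat\Theta(z)$.

Fix $\theta$ and $v\in S$. Let $\psi,g\in\mathbb R^n$ list the sample values of $\psi(y^*;\theta,v)$ and $g(\theta,v)$, so that $g_i\ge\psi_i$. By (2.2),
$$\max_i\frac{|\psi_i|}{|\psi|}\le\frac{\max_i|x_i|}{\tau_0\,\lambda_{\min}\big(\sum_ix_ix_i'\big)^{1/2}}=o_p(1),$$
and this bound does not depend on $(\theta,v)$. Once $z$ times the bound is at most one, the inequality $|g|\ge g'\psi/|\psi|$ gives
$$\Big(\sum_ig_i+z|g|\Big)-\Big(\sum_i\psi_i+z|\psi|\Big)\ge\sum_i(g_i-\psi_i)\Big(1+\frac{z\psi_i}{|\psi|}\Big)\ge0.$$
This is the required inclusion.

(ii) By (A.1) and (2.2), there is a constant $C_1$ such that, with probability at least $1-\delta$, we have $h(\theta,v)\ge-C_1/\sqrt n$ for all $\theta\in\hat\Theta(z)$ and $v\in S$. Fix such a $\theta$. The function $h(\theta,\cdot)$ is the support function of the compact convex set $\{E[x\xi]:\xi\in Sel(I(\theta))\}$. So some score $\xi$ has $|E[x\xi]|\le C_1/\sqrt n$.

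By randomization, construct $\tilde\xi\in I(\theta)\cap\{\tau-1,\tau\}$ with conditional mean $\xi$. Put $\lambda=E[\tilde\xi^2xx']^{-1}E[x\xi]$. Since $\tilde\xi^2\ge\tau_0^2$, we have $\lambda=O(n^{-1/2})$ uniformly in $\theta$. Reweight the joint law in proportion to $1-\tilde\xi\lambda'x$, and let $\tilde P$ be the resulting law of the observables. It satisfies the density bound. Under the reweighted law $x\tilde\xi$ has mean zero, and $g(\theta,v)\ge\tilde\xi v'x$. Theorem 2.1 gives $\theta\in\Theta^*(\tilde P)$. ∎

Part (ii) says that the confidence set is no larger than necessary, up to a constant factor in the sample size. Each retained value is correct under some law that cannot be reliably distinguished from $P$ with $\varepsilon n$ observations, for a small constant $\varepsilon>0$.

### 3.5 The Entire Set

Bounds on linear combinations determine only the convex hull of $\Theta^*$. The next theorem concerns the set itself. Let $\mathcal B=\{(\theta,v):\theta\in\Theta^*,\ v\in S\cap N(\theta)\}$ and
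$$\kappa_\pm=\max_{(\theta,v)\in\mathcal B}\frac{\mathbb G(\theta,v)_\pm}{|D(\theta,v)|}.$$

**Theorem 3.4 (Hausdorff Limit).** *Suppose that Assumption 2.1 holds, that $\Theta^*$ is bounded, and that all its points are regular. Then*
$$\sqrt n\,\big(d_H(\hat\Theta(0),\Theta^*),\ d_H(\Theta^*,\hat\Theta(0))\big)\xrightarrow{D}(\kappa_+,\kappa_-).$$
*In particular, $\sqrt n\,H(\hat\Theta(0),\Theta^*)\xrightarrow{D}\max_{\mathcal B}|\mathbb G|/|D|$.*

**Proof.** The set $\mathcal B$ is compact, and it is non-empty by Lemma A.3. We use Lemmas A.4 and A.5 with $P_n=P$ and with $\Theta^*$ in place of $K$.

For $\theta\in\Theta^*$, choose $e_\theta$ with $e_\theta'D(\theta,v)=\mathbb G(\theta,v)$ on $N(\theta)$. Let $\pi_\pm$ be the projection of $\pm e_\theta$ onto the closed convex cone $\mathcal C=D(\theta,N(\theta))$. The standard properties of projections onto cones give
$$|\pi_\pm|=\max\{\pm e_\theta'd:d\in\mathcal C,\ |d|\le1\}\le\kappa_\pm,\qquad-\pi_\pm'D(\theta,v)\le\mp\mathbb G(\theta,v)\ \text{ on }N(\theta).$$

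Any sequence $\theta_n\in\hat\Theta(0)$ has a subsequence converging to some $\theta\in\Theta^*$. Lemma A.5(b) with $m_n=0$ and $e=-\pi_+$ gives points of $\Theta^*$ within $(\kappa_++o(1))/\sqrt n$ of $\theta_n$. For $\theta_n\in\Theta^*$, Lemma A.5(a) with $e=-\pi_-$ likewise gives points of $\hat\Theta(0)$ within $(\kappa_-+o(1))/\sqrt n$. This proves both upper bounds.

For the lower bounds, fix $(\theta,v)\in\mathcal B$, and write $D$ and $\mathbb G$ for their values there. By Lemma A.5(a), $\hat\Theta(0)$ contains points $\theta+(e_\theta+o(1))/\sqrt n$. Their nearest points in $\Theta^*$ have the form $\theta+e_n/\sqrt n$ with $e_n$ bounded. Since $h(\cdot,v)\ge0$ at these nearest points, $e_n'D\le o(1)$. Hence $|e_\theta-e_n|\,|D|\ge\mathbb G-o(1)$.

Next let $\theta+e_n/\sqrt n$ be a point of $\hat\Theta(0)$ nearest to $\theta$. The upper bound shows that $e_n$ is bounded. Since $\hat h(\cdot,v)\ge0$ there, $\mathbb G-e_n'D\ge-o(1)$. Hence $|e_n|\,|D|\ge-\mathbb G-o(1)$. Maximizing over $\mathcal B$ completes the proof. ∎

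## 4 Computation

The algorithm of Beresteanu and Sasaki (2021) covers the box of possible outcomes by regions with a common simplex basis. There can be exponentially many such regions even for $p=1$: when all intervals coincide, every split of the sample around its median occurs. Working in the parameter space avoids this.

**Theorem 4.1 (Complexity).**

*(i) Membership in $\hat\Theta(z)$ is decided by one linear program if $z=0$, and by one second-order cone program if $z>0$. For fixed $p$, both $\hat\Theta(z)$ and $\hat U(z)$ are obtained from $O(n^p)$ such programs.*

*(ii) Consider median regression with an intercept, integer data and bounded intervals, and let $c'\theta$ be a slope. It is NP-hard to distinguish $\hat U(0)=0$ from $\hat U(0)=1$, even if all but $p-2$ outcomes are observed exactly. Under the Exponential Time Hypothesis, no algorithm does so in time $L^{o(p)}$, where $L$ is the input length.*

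**Proof.** (i) A point $\theta$ belongs to $\hat\Theta(z)$ exactly when the minimum of $\sqrt n\,\hat h(\theta,v)+z\hat\sigma(\theta,v)$ over $v\in[-1,1]^p$ is zero. Each $g_i$ and each $|g_i|$ is a maximum of two linear functions of $v$, so this is a program of the stated type. The program does not change within a face of the arrangement of the at most $2n$ hyperplanes $x_i'\theta=y_i^l$ and $x_i'\theta=y_i^u$. There are $O(n^p)$ faces. Test each of them, and maximize $c'\theta$ over the closure of each face that passes.

(ii) The maximum feasible subsystem problem asks whether some $\beta\in\mathbb R^k$ satisfies at least $r$ of $m$ given integer inequalities $a_i'\beta\le b_i$. It is NP-hard (Amaldi and Kann, 1995). Under the Exponential Time Hypothesis it has no algorithm with running time $L^{o(k)}$ (Giannopoulos, Knauer and Rote, 2009, Sections 1 and 5).

Solutions of rational linear programs have polynomial bit length (Schrijver, 1986, Chapter 10). We can therefore compute an integer $\Lambda$ of polynomial length with two properties:

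* every feasible subsystem has a solution in $[-\Lambda,\Lambda]^k$;
* in every infeasible subsystem, each $\beta$ violates some inequality by at least $1/\Lambda$.

Put $M=1+\sum_{i,j}|a_{ij}|$, and let $\iota_j$ be the $j$th unit vector of $\mathbb R^k$. Write $\theta=(\alpha,\gamma,\beta)\in\mathbb R^{k+2}$ and $c'\theta=\gamma$. Form the following sample.

| Group | Observations | $x$ | $Y$ |
|---|---|---|---|
| I | one for each $i\le m$ | $(1,1,a_i)$ | $\{1+\Lambda b_i\}$ |
| II | $r$ | $(1,1,0)$ | $\{0\}$ |
| III | $m+1-r$ | $(1,1,0)$ | $\{1\}$ |
| IV | one for each $j\le k$ | $(1,0,M\iota_j)$ | $[-M\Lambda^2,M\Lambda^2]$ |
| V | $k+1$ | $(1,0,0)$ | $\{0\}$ |

By Theorem 2.1, $\theta\in\hat\Theta(0)$ if and only if some scores satisfy $\sum_i\xi_ix_i=0$. The first two coordinates require the scores to sum to zero over groups I–III, and also over groups IV–V. The latter requirement forces $\alpha=0$, since group V outnumbers group IV. The former then says that $\gamma$ is the median of $2m+1$ numbers: the values $1+\Lambda b_i-a_i'\beta$, together with $r$ zeros and $m+1-r$ ones. In particular $\gamma\in[0,1]$.

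Conversely, if $\alpha=0$, $\gamma$ is this median, and $\beta\in[-\Lambda^2,\Lambda^2]^k$, then $\theta\in\hat\Theta(0)$. Indeed, the scores of groups IV and V are then free in $[-1/2,1/2]$. Group IV balances the last $k$ coordinates, and group V balances the sum of the scores of group IV.

If $r$ inequalities hold at some $\beta^0\in[-\Lambda,\Lambda]^k$, then $\beta=\Lambda\beta^0$ makes at least $m+1$ of the numbers at least one. Hence $\hat U(0)=1$. If no $r$ inequalities are jointly feasible, apply the second property of $\Lambda$ to $\beta/\Lambda$. For every $\beta$, fewer than $r$ of the values $1+\Lambda b_i-a_i'\beta$ are positive. The median is then always zero, and $\hat U(0)=0$. ∎

Under the Exponential Time Hypothesis, the exponent in (i) is thus optimal up to a constant factor. By contrast, the least squares bounds have a closed form in every dimension.

## 5 Summary

This paper extends the theory of best linear prediction with interval outcomes from least squares to quantile regression. Convexity and closed-form bounds are lost, but root-$n$ estimation and efficient inference survive. The confidence bound needs only a normal critical value.

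Our optimality results concern the best linear predictor. If the linear conditional quantile model is assumed to be correct, the confidence bound remains valid, but the conditional moment inequalities of Beresteanu and Sasaki (2021) can identify a smaller set. We make no efficiency claim for that set.

## Appendix

### A Auxiliary Lemmas

Assumption 2.1 is maintained throughout. All statements about sequences also hold along subsequences.

**Lemma A.1 (Binding Directions).** *Let $\theta$ be regular. Then $D(\vartheta,v)$ is jointly continuous for $\vartheta$ near $\theta$, and $N=N(\theta)$ is a closed convex cone. On $N$, the map $v\mapsto g(\theta,v)\in L^2(P)$ is linear, the map $D(\theta,\cdot)$ is linear and one-to-one, and $v'D(\theta,v)>0$ for $v\neq0$. Consequently $D(\theta,N)$ is a closed convex cone, and every real linear function on $N$ has the form $v\mapsto e'D(\theta,v)$.*

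**Proof.** By Definition 3.1(i), $D$ and $\int xx'\,d\nu^j_\vartheta$ are continuous in $\vartheta$. By (3.1), $D$ is then Lipschitz in $v$, locally uniformly in $\vartheta$. This gives joint continuity. The set $N$ is the zero set of a nonnegative sublinear function, so it is a closed convex cone.

Let $v_1,v_2\in N$. The variable $g(\theta,v_1)+g(\theta,v_2)-g(\theta,v_1+v_2)$ is nonnegative with mean zero, so it vanishes a.s. The function $h(\cdot,v_1)+h(\cdot,v_2)-h(\cdot,v_1+v_2)$ is nonnegative and vanishes at $\theta$, so its gradient vanishes there. This proves both linearity claims. Also $v'D(\theta,v)=v'J(\theta,v)v>0$ for nonzero $v\in N$.

Suppose that $D(\theta,v_1)=D(\theta,v_2)$ with $d=v_2-v_1\ne0$. We may assume that $v_1\neq0$. By linearity, $D(\theta,v_1+td)$ is constant for $t\in[0,1]$. Differentiating $d'D(\theta,v_1+td)$ from the right at $t=0$ gives
$$0=\int_{v_1'x>0}(d'x)^2d\nu^u_\theta+\int_{v_1'x<0}(d'x)^2d\nu^l_\theta+\int_{v_1'x=0}\big[(d'x)_+^2\,d\nu^u_\theta+(d'x)_-^2\,d\nu^l_\theta\big]\ge d'J(\theta,v_1)d.$$
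This contradicts regularity. Since the span of $N$ is $N-N$, the linear extension of $D(\theta,\cdot)$ is one-to-one, and the last claims follow. ∎

**Lemma A.2 (Existence).** *Let $F$ and $F_n$ be real functions of $(\vartheta,v)$ that are u.s.c. in $\vartheta$ and sublinear in $v$.*

*(a) If $r>0$ and $F(\vartheta_0-rv,v)\ge0$ for all $v\in S$, then $F(\vartheta,\cdot)\ge0$ for some $\vartheta$ with $|\vartheta-\vartheta_0|\le r$.*

*(b) Let $\theta$ be regular, let $\theta_n\to\theta$, and let $b$ be a real function on $N(\theta)$. Suppose that, whenever $d_n\to d$ and $v_n\to v$ in $S$, the numbers $q_n=F_n(\theta_n+d_n/\sqrt n,v_n)$ satisfy $q_n\to h(\theta,v)$, and also*
$$\liminf_n\sqrt n\,q_n\ge b(v)-d'D(\theta,v)\quad\text{if }v\in N(\theta).$$
*If $e'D(\theta,v)\le b(v)$ on $N(\theta)$, then $F_n(\vartheta_n,\cdot)\ge0$ for large $n$ at some points $\vartheta_n=\theta_n+(e+o(1))/\sqrt n$.*

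**Proof.** (a) Suppose not. Each point of the ball then has a neighborhood on which $F(\cdot,w)<0$ for some fixed $w$. A partition of unity and sublinearity give a continuous map $w(\vartheta)$ with $F(\vartheta,w(\vartheta))<0$ on the ball. In particular $w(\vartheta)\ne0$. By Brouwer's theorem, $\vartheta\mapsto\vartheta_0-rw(\vartheta)/|w(\vartheta)|$ has a fixed point, and the hypothesis fails there.

(b) Fix $r>0$. For large $n$, we have $F_n(\theta_n+(e-rv)/\sqrt n,v)\ge0$ for all $v\in S$. Otherwise the inequality fails along a subsequence $v_n\to v$. Then $v\in N(\theta)$, and
$$0\ge b(v)-e'D(\theta,v)+r\,v'D(\theta,v)>0,$$
a contradiction. Apply (a) with center $\theta_n+e/\sqrt n$ and radius $r/\sqrt n$, and let $r$ tend to zero slowly. ∎

**Lemma A.3 (Multiplier).** *Under Assumption 3.1, each $\theta\in K$ has a unique $v_\theta\in N(\theta)$ with $D(\theta,v_\theta)=c$. The map $\theta\mapsto v_\theta$ is continuous on $K$.*

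**Proof.** Suppose that $e'D(\theta,v)\le0$ on $N(\theta)$. Lemma A.2(b) with $F_n=h$, $\theta_n=\theta$ and $b=0$ gives points $\theta+(e+o(1))/\sqrt n$ in $\Theta^*$. Since $\theta$ is a maximizer, $c'e\le0$. By the bipolar theorem, $c\in D(\theta,N(\theta))$. Uniqueness follows from Lemma A.1.

On the compact set $\{(\theta,v):\theta\in K,\ v\in S\cap N(\theta)\}$, the function $|D|$ is bounded away from zero. So $\theta\mapsto v_\theta$ is bounded. Its graph is closed, and hence it is continuous. ∎

The functions $g(\theta,v)$, for $(\theta,v)\in\mathbb R^p\times S$, are sums of products of members of VC-subgraph classes. Their uniform covering numbers relative to the envelope $|x|$ are therefore polynomial. The same is true of their squares relative to $|x|^2$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives, for every law,
$$E\sup_{\mathbb R^p\times S}|\mathbb G_n|\le C_p\,(E|x|^2)^{1/2}.\tag{A.1}$$

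In the last two lemmas, $\Theta^*$ is bounded, $K$ is any compact set of regular points, and $P_n$ is admissible at $K$. Let $V$ be a compact neighborhood of $K$ covered by the neighborhoods in Definition 3.1(i).

**Lemma A.4 (Convergence).**

*(a) We have $h_n\to h$ uniformly on $V\times S$. If $\liminf_n\inf_{v\in S}h_n(\theta_n,v)\ge0$, then $\theta_n$ is bounded and accumulates only in $\Theta^*$.*

*(b) In $\ell^\infty(V\times S)$, $\mathbb G_n$ converges weakly to $\mathbb G$, and $\hat\sigma\to\sigma$ in probability. Almost surely, $\mathbb G$ is continuous and $\mathbb G(\theta,\cdot)$ is linear on $N(\theta)$ for every $\theta\in K$.*

**Proof.** (a) By Skorokhod's theorem, we may realize the laws $P_n$ by a.s. convergent variables in $\mathbb R^p\times[-\infty,\infty]^2$. If $(\theta_n,v_n)\to(\theta,v)\in V\times S$, the corresponding values of $g$ converge a.s. By uniform integrability they converge in $L^2$. Hence the means and cross moments of $g$ converge uniformly on $V\times S$, and $g$ is $L^2(P)$-continuous there.

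For an arbitrary limit $\theta_n\to\theta$, upper semicontinuity and Fatou's lemma give $\limsup_nh_n(\theta_n,v)\le h(\theta,v)$. If instead $|\theta_n|\to\infty$ and $v_n=\theta_n/|\theta_n|\to v$, Fatou's lemma gives $\limsup_nh_n(\theta_n,v_n)\le h_\infty(v)$. This is negative by Theorem 2.2(iii). These two facts prove the second claim.

(b) For a class with polynomial uniform covering numbers and a uniformly square integrable envelope, the empirical process converges under any sequence of laws whose covariances converge uniformly. The squared class obeys a uniform law of large numbers (van der Vaart and Wellner, 1996, Sections 2.8.1 and 2.8.3). This gives both convergence claims. The limit $\mathbb G$ has paths that are continuous in the $L^2(P)$ metric, and hence in $(\theta,v)$. Extend it to all $v$ by homogeneity.

By Lemma A.1, $\mathbb G(\theta,v_1)+\mathbb G(\theta,v_2)-\mathbb G(\theta,v_1+v_2)$ vanishes a.s. for each triple with $\theta\in K$ and $v_1,v_2\in N(\theta)$. Taking a countable dense set of triples and using continuity, it vanishes a.s. for all of them at once. ∎

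By (A.1), Lemma A.4(b) and the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4), the samples and $\mathbb G$ can be placed on one probability space so that, almost surely,
$$\sup_{V\times S}\big(|\mathbb G_n-\mathbb G|+|\hat\sigma-\sigma|\big)\to0,\qquad\sup_{\mathbb R^p\times S}\big(|\hat h-h_n|+\hat\sigma/\sqrt n\big)\to0.\tag{A.2}$$
We fix a realization on which (A.2) and the path properties in Lemma A.4(b) hold.

**Lemma A.5 (Transfer).** *Let $\theta_n\to\theta\in K$.*

*(a) If $\theta_n\in\Theta^*(P_n)$ and $e'D(\theta,v)\le\mathbb G(\theta,v)$ on $N(\theta)$, then $\hat\Theta(0)$ contains points $\theta_n+(e+o(1))/\sqrt n$.*

*(b) Suppose that $\sqrt n\,\hat h(\theta_n,v)\ge m_n'v$ for all $v$, where $m_n\to m$. If $e'D(\theta,v)\le m'v-\mathbb G(\theta,v)$ on $N(\theta)$, then $\Theta^*(P_n)$ contains points $\theta_n+(e+o(1))/\sqrt n$.*

**Proof.** Let $d_n\to d$ and $v_n\to v$ in $S$, and put $\vartheta_n=\theta_n+d_n/\sqrt n$. Both $\hat h(\vartheta_n,v_n)$ and $h_n(\vartheta_n,v_n)$ tend to $h(\theta,v)$.

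In case (a), we have $h_n(\theta_n,v_n)\ge0$. By (3.2) and (A.2),
$$\sqrt n\,\hat h(\vartheta_n,v_n)\ge\mathbb G(\theta,v)-d'D(\theta,v)-o(1).$$
In case (b), we have $\sqrt n\,h_n(\theta_n,v_n)\ge m_n'v_n-\mathbb G_n(\theta_n,v_n)$. In the same way,
$$\sqrt n\,h_n(\vartheta_n,v_n)\ge m'v-\mathbb G(\theta,v)-d'D(\theta,v)-o(1).$$
Apply Lemma A.2(b) with $F_n=\hat h$ in case (a) and with $F_n=h_n$ in case (b). ∎
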